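# A Shape-Free Mixing Bound for Ensemble Hit-and-Run on Overlapping Unions of Convex Bodies

Claude

*Autonomous unpublished manuscript*

A convex body can be rounded before it is sampled, so its aspect ratio affects the cost only logarithmically. A union of convex bodies may admit no such rounding. We show that none is needed when the bodies overlap substantially. We analyze the stretch-move sampler of Goodman and Weare, a variation of hit-and-run in which each of $N$ points moves along the line through another. Let a region in $\mathbb R^d$ be a union of $m$ convex bodies, each holding at least a fraction $w$ of the volume, linked by overlaps of relative volume at least $\eta$. Once $N$ exceeds a polynomial in $d$, $m$, $1/\eta$ and $1/w$, the sampler has spectral gap at least $c\eta/(m^3d^{10}N^2\log^5N)$, whatever the shapes of the bodies. It needs only a membership test for the union and one ball inside it. Its cost is logarithmic in the accuracy and in the ratio of the region's diameter to the ball's radius. The same gap holds for overlapping mixtures of log-concave densities. On an arbitrary bounded region, we show that polynomially many points and iterations make the output density nearly constant on every convex subset. Examples show that $N$ must grow with $m$, and that no algorithm avoids a polynomial dependence on $1/\eta$.

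Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Probabilistic algorithms (including Monte Carlo)

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Markov chain Monte Carlo, hit-and-run, ensemble sampler, nonconvex region, spectral gap

## 1. INTRODUCTION

Hit-and-run [Smith 1984] explores a region by moving along random lines. On a convex body of diameter $R$ that contains a ball of radius $r$, its relaxation time is polynomial in the dimension $d$ and in $R/r$ [Lovász and Vempala 2006; Kook and Vempala 2026]. The ratio $R/r$ can be exponential in the size of the input. Polynomial-time sampling of convex bodies, beginning with Dyer et al. [1991], therefore starts with an affine transformation that makes the body round.

Kiatsupaibul et al. [2011] studied the next class of regions: finite unions of convex bodies, accessed through a membership test for the union. For hit-and-run in an enclosing box, they bounded the stationary expected number of tests per iteration by $dR/(2r)$ times an overlap constant. Two obstacles separate this from a polynomial-time algorithm. The number of iterations is not bounded for unions. More seriously, the factor $R/r$ cannot be removed by rounding. Section 4 gives a union of $m$ rectangles, each sharing half its area with the next, for which $R/r$ is exponential in $m$ in every affine coordinate system.

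Other work on nonconvex sampling does not remove the second obstacle. If each body has its own membership test, the bodies can be rounded separately and combined by the method of Karp and Luby [1983]; see Banerjee et al. [2026]. A test for the union, however, does not reveal which body contains a point. Chandrasekaran et al. [2010] treat star-shaped bodies with a large kernel, and Abbasi-Yadkori et al. [2017] treat measure-preserving bilipschitz images of convex sets. Vempala and Wibisono [2026] sample general bodies from a warm start, at a cost polynomial in the Euclidean Poincaré constant and the volume growth rate. They leave open how to obtain the warm start. Koehler et al. [2024] and Lee and Santana-Gijzen [2025] handle mixtures whose components need not overlap. They require samples from the target or a suitable point in every component, and their bounds are polynomial in the Poincaré constants of the components.

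In this article we remove both obstacles for unions linked by substantial overlaps. The algorithm is the ensemble sampler of Goodman and Weare [2010], a Metropolis form of the adaptive direction sampler of Gilks et al. [1994], which is widely used through the package emcee [Foreman-Mackey et al. 2013]. With a polynomially large ensemble, we bound its spectral gap with no reference to the shapes of the bodies (Theorem 3.9). Starting from any ball in the region, the number of membership tests is then logarithmic in $R/r$ (Corollary 3.10). To our knowledge, no earlier algorithm has this guarantee with a membership test for the union alone. The proof also covers overlapping log-concave mixtures, and it gives a local guarantee for arbitrary targets (Theorem 3.6).

The difficulty is that points in one body may supply useless directions to points in another. Some bodies may also hold no points, or only a badly degenerate cluster. We show that, in every configuration, this affects at most $d+2$ points per body. The resulting error term does not grow with the ensemble, and a large ensemble absorbs it.

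## 2. HIT-AND-RUN WITH AN ENSEMBLE

Let $d\ge2$, and write $|S|$ for the volume of $S\subset\mathbb R^d$. Let $\pi$ be a probability distribution with density $f$, which we can evaluate up to a constant factor. For uniform sampling from a bounded measurable region $S$, we have $f=1_S/|S|$, and an evaluation is a membership test. Write
$$T_{y,z}x=y+z(x-y)$$
for the homothety with center $y$ and ratio $z$. The state of the algorithm consists of $N\ge d+2$ points, called *walkers*.

**Algorithm 2.1 The Stretch-Move Sampler** [Goodman and Weare 2010], in lazy random-scan form.

*Step 0.* Draw $x_1,\dots,x_N$ independently from an initial density $p_0$.

*Step 1.* With probability $1/2$, go to Step 4. Otherwise choose an ordered pair $i\ne j$ uniformly.

*Step 2.* Draw $z$ from the density $(2z)^{-1/2}$ on $[1/2,2]$, and set $x'=T_{x_j,z}x_i$.

*Step 3.* Replace $x_i$ by $x'$ with probability $\min\{1,z^{d-1}f(x')/f(x_i)\}$.

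*Step 4.* Count one iteration and return to Step 1.

An iteration uses at most one new evaluation of $f$. For fixed $y$, the measure
$$(2z)^{-1/2}\min\{f(x),z^{d-1}f(T_{y,z}x)\}\,dx\,dz$$
is invariant under $(x,z)\mapsto(T_{y,z}x,1/z)$. The transition operator $P$ is therefore reversible with respect to $\pi^N$. It is positive semidefinite because the chain is lazy.

Let $Y_i$ be the list of all walkers except $x_i$. For a function $h$ of the ensemble, let $h_i$ be $h$ regarded as a function of $x_i$, with $Y_i$ fixed. Throughout, $\|\cdot\|$ is the norm of $L^2(\pi^N)$, and $\mathbb E$ averages over $Y_i\sim\pi^{N-1}$. By the symmetry above, the Dirichlet form $\mathcal E(h)=\langle h,(I-P)h\rangle$ equals
$$\frac1{2N(N-1)}\sum_i\mathbb E\sum_{y\in Y_i}\int_{1/2}^1\!\int\min\{f(x),z^{d-1}f(T_{y,z}x)\}\big(h_i(T_{y,z}x)-h_i(x)\big)^2\,dx\,\frac{dz}{\sqrt{2z}}.\tag{1}$$
The *spectral gap* is the infimum of $\mathcal E(h)/\operatorname{Var}(h)$ over nonconstant $h$.

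**Definition 2.2.** A *piece* of $f$ is a log-concave function $g$ with $0\le g\le f$ and $\int g>0$. For $0<\eta\le1$, we call $f$ *$(m,\eta)$-connected* if it has pieces $g_1,\dots,g_m$ such that

1. $f\le g_1+\dots+g_m$, and
2. each index $a$ is joined to the index $1$ by a chain in which all consecutive indices $b,b'$ satisfy $\int\min\{g_b,g_{b'}\}\ge\eta\int g_a$.

We write $w=\min_a\int g_a$.

For a union $S=S_1\cup\dots\cup S_m$ of convex bodies, take $g_a=1_{S_a}/|S|$. The condition then asks that each $S_a$ be joined to $S_1$ through intersections of volume at least $\eta|S_a|$. For a mixture of log-concave densities, take the weighted components as pieces. The algorithm never has access to the pieces.

## 3. ANALYSIS OF THE COMPLEXITY

We first study one walker and one piece, with the other walkers fixed. We then sum over the walkers, and finally over the pieces. The letters $c$ and $C$ denote positive absolute constants. Set
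$$M=2d\log(8N),\qquad\Lambda=200M,\qquad A_0=450\Lambda^2d^2(4dM)^3,\qquad A=46A_0+180d.$$
Thus $A\le Cd^{10}\log^5N$.

### 3.1 Bound for a Single Walker

Fix a piece $g$. It is bounded, since it is log-concave and has a finite positive integral. For a bounded Borel function $h$ on $\mathbb R^d$, define
$$\omega_g(h)=\min_{\mu\in\mathbb R}\int g\,(h-\mu)^2,$$
$$D_y(h)=\int_{1-1/d}^1\int\min\{g(x),g(T_{y,z}x)\}\big(h(T_{y,z}x)-h(x)\big)^2\,dx\,dz.$$
For a finite list $Y$, let $D_Y=\sum_{y\in Y}D_y$. We repeatedly use the bound $(1-t)^d\ge1/4$ for $0\le t\le1/d$. We use log-concavity in the form
$$g(T_{y,1-t}x)\ge g(x)\big(g(y)/g(x)\big)^t\qquad(0\le t\le1,\ g(x)>0).\tag{2}$$

All lists below are in general position, which holds almost surely. If $Y$ has at least $d+1$ points, choose by a fixed rule a simplex of largest volume with vertices $y_0,\dots,y_d$ in $Y$. The *box* of $Y$ is
$$Q(Y)=y_0+\sum_{j=1}^d[-1,1]\,(y_j-y_0).$$
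For shorter lists set $Q(Y)=\emptyset$. In *box coordinates*, $y_0=0$ and $y_j=e_j$, so that $Q=[-1,1]^d$. We write $\Lambda Q$ for $[-\Lambda,\Lambda]^d$ in these coordinates. The next lemma is the determinant argument behind barycentric spanners [Awerbuch and Kleinberg 2004].

**Lemma 3.1.** *In any list, at most $d+1$ points lie outside the box of the remaining points.*

*Proof.* We may assume that the list has at least $d+2$ points. Suppose that $x$ lies outside the box of the others, so that its $j$th box coordinate exceeds $1$ in absolute value for some $j$. Replacing $y_j$ by $x$ strictly increases the volume of the simplex. Hence $x$ is a vertex of every largest simplex of the whole list. □

A simplex of walkers gives a Poincaré inequality near its box. We use the weighted form of the inequality of Payne and Weinberger [1960], proved by Ferone et al. [2012]: if $\hat g$ is log-concave with support of diameter $\Delta$, then every Lipschitz function $u$ satisfies
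$$\omega_{\hat g}(u)\le\frac{\Delta^2}{\pi^2}\int\hat g\,|\nabla u|^2.\tag{3}$$
In (3) and in the next proof, $\pi$ is the usual constant.

**Lemma 3.2.** *Let $Q$ be a box with simplex $y_0,\dots,y_d$. Let $\hat g\le g$ be log-concave and vanish outside $\Lambda Q$. If $\hat g(y_j)\ge e^{-4M}\sup\hat g>0$ for all $j$, then*
$$\omega_{\hat g}(h)\le A_0\sum_{j=0}^dD_{y_j}(h).$$

*Proof.* An affine change of variables multiplies both sides by the same factor, so we use box coordinates. Put $\alpha=1/(4dM)$ and $\kappa=1-d\alpha$. Let
$$\varphi(s)=\prod_{j=1}^d\frac2\alpha\sin^2\frac{\pi s_j}\alpha\quad\text{on }[0,\alpha]^d,$$
and $\varphi=0$ elsewhere. This is a $C^1$ probability density, and $\int(e\cdot\nabla\varphi)^2/\varphi=4\pi^2/\alpha^2$ for every unit vector $e$. Define
$$u(x)=\int\varphi(s)h(\kappa x+s)\,ds,\qquad W(x)=\int\varphi(s)\big(h(\kappa x+s)-h(x)\big)^2ds.$$
Then $\nabla u(x)=-\kappa\int\nabla\varphi(s)\,(h(\kappa x+s)-h(x))\,ds$. The Cauchy–Schwarz inequality gives $(u-h)^2\le W$ and $|\nabla u|^2\le4\pi^2W/\alpha^2$. By (3) with $\Delta\le2\Lambda\sqrt d$ and the triangle inequality,
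$$\omega_{\hat g}(h)\le\Big(1+\frac{4\Lambda\sqrt d}\alpha\Big)^2\int\hat gW\le\frac{25\Lambda^2d}{\alpha^2}\int\hat gW.\tag{4}$$

We now express $x\mapsto\kappa x+s$ as $d+1$ moves toward the vertices. Set $\sigma_0=\kappa$, $\sigma_{d+1}=1$, and $\sigma_j=1-s_j-\dots-s_d$ for $1\le j\le d$. For $0\le j\le d$, put
$$z_j=\sigma_j/\sigma_{j+1}\in[\kappa,1],\qquad x^{(j+1)}=T_{y_j,z_j}x^{(j)},\qquad x^{(0)}=x.$$
Since $\prod_jz_j=\kappa$, and $(1-z_j)\prod_{l>j}z_l=s_j$ for $j\ge1$, we have $x^{(d+1)}=\kappa x+s$.

Each map $x\mapsto x^{(j)}$ is a homothety with center in the simplex and ratio in $[\kappa,1]$. Its Jacobian is at least $\kappa^d\ge3/4$. Also $\hat g\ge e^{-4M}\sup\hat g$ on the simplex and $1-\kappa=1/(4M)$, so (2) gives $\hat g(x^{(j)})\ge\hat g(x)/e$. As $4e/3<4$, a change of variables yields
$$\int\hat g(x)\big(h(x^{(j+1)})-h(x^{(j)})\big)^2dx\le4\int\min\{g(x),g(T_{y_j,z_j}x)\}\big(h(T_{y_j,z_j}x)-h(x)\big)^2dx.$$

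The right side depends on $s$ only through $z_j$. Under $\varphi$, the coordinates of $s$ are independent with densities at most $2/\alpha$. Moreover $\partial z_j/\partial s_j\le-1$ for $j\ge1$, and $\partial z_0/\partial s_1\ge\kappa>2/3$. Hence every $z_j$ has density at most $3/\alpha$. Applying Cauchy–Schwarz along the path gives
$$\int\hat gW\le\frac{12(d+1)}\alpha\sum_jD_{y_j}(h)\le\frac{18d}\alpha\sum_jD_{y_j}(h).$$
Substituting into (4) proves the lemma. □

A drift estimate handles points where $g$ is much smaller than at some other walker.

**Lemma 3.3.** *For every $y$,*
$$\int_{\{g<e^{-M}g(y)\}}gh^2\le4d\,D_y(h)+\frac1N\int gh^2.$$

*Proof.* Suppose $0<g(x)<e^{-M}g(y)$, and let $T=T_{y,z}$ with $1-1/d\le z\le1-1/(2d)$. By (2), $g(Tx)\ge e^{M/(2d)}g(x)=8Ng(x)$. Therefore
$$g(x)h(x)^2\le2\min\{g(x),g(Tx)\}\big(h(Tx)-h(x)\big)^2+\frac1{4N}\,g(Tx)h(Tx)^2.$$
Integrate over $x$, using $z^d\ge1/4$ in the last term, and average over $z$. □

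For a list $Y$, define
$$g^*=\max_{y\in Y}g(y),\qquad K=\{g\ge e^{-M}g^*\},\qquad Q=Q(Y\cap K),$$
with the convention $K=\emptyset$ if $g^*=0$. The set $K$ is convex. The *exceptional set* of $Y$ is
$$\Xi(Y)=\{g>g^*\}\cup(K\setminus Q).$$
Consider the condition
$$Q\ne\emptyset,\qquad K\subset\Lambda Q,\qquad\sup g\le e^{3M}g^*.\tag{5}$$
Call a list *complete* for $g$ if one of its sublists satisfies (5). Adding points preserves completeness.

**Proposition 3.4.** *If $Y$ is complete, then $\omega_g(h)\le A\,D_Y(h)$. For every list $Y$,*
$$\omega_g(h)\le A\,D_Y(h)+45\Big(\int_{\Xi(Y)}gh^2+\frac1N\int gh^2\Big).\tag{6}$$

*Proof.* Let $Z=\{x\in K\cap Q:g(x)\le g^*\}$ and $\rho=\int_{Z^c}gh^2$. A point of $Z^c$ with $g>0$ lies in $\Xi(Y)$ or satisfies $g<e^{-M}g^*$. Lemma 3.3 therefore gives
$$\rho\le\int_{\Xi(Y)}gh^2+4d\,D_Y(h)+\frac1N\int gh^2.\tag{7}$$
If $Q=\emptyset$, then $\omega_g(h)\le\rho$, and (6) follows.

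Otherwise set $\hat g=\min\{g,e^{3M}g^*\}\,1_{K\cap\Lambda Q}$. This function satisfies the hypotheses of Lemma 3.2. If $\mu$ is the mean of $h$ with weight $\hat g$, then
$$\hat\omega:=\int\hat g\,(h-\mu)^2\le A_0D_Y(h).\tag{8}$$

Suppose that (5) holds. Then $\hat g=g1_K$, and Lemma 3.3 applied to $h-\mu$ gives
$$\int g(h-\mu)^2\le\hat\omega+4d\,D_Y(h)+\frac1N\int g(h-\mu)^2.$$
Hence $\omega_g(h)\le2(A_0+4d)D_Y(h)\le A\,D_Y(h)$. This proves (6) in this case. Applied to a sublist, it also proves the first assertion.

Suppose now that (5) fails. We claim that
$$\int_Zg\le11\int_{Z^c}\hat g.\tag{9}$$
Note that $\hat g=g\le g^*$ on $Z$. We choose a point $v\in K\cap\Lambda Q$ and use the map $T=T_{v,1-1/M}$, whose Jacobian is at least $1/4$.

- If $K\not\subset\Lambda Q$, convexity gives $v\in K$ with $\|v\|_\infty=\Lambda$ in box coordinates. Then $TZ\subset v/M+Q$, which is disjoint from $Q$. Since $\hat g(v)\ge e^{-M}g^*$, inequality (2) gives $\hat g(Tx)\ge g(x)/e$ on $Z$. Thus $\int_{Z^c}\hat g\ge\int_Zg/(4e)$, which implies (9).
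- If $K\subset\Lambda Q$, there is a point $v$ with $\hat g(v)=e^{3M}g^*$. Now (2) gives $\hat g(Tx)\ge e^3g(x)$ on $Z$. Thus $\int\hat g\ge(e^3/4)\int_Zg\ge5\int_Zg$, which again implies (9).

By (9), $\mu^2\int_Zg\le11\mu^2\int_{Z^c}\hat g\le22(\hat\omega+\rho)$. Consequently
$$\omega_g(h)\le\int gh^2\le\rho+2\hat\omega+2\mu^2\int_Zg\le46\hat\omega+45\rho.$$
Inequalities (7) and (8) now give (6). □

### 3.2 Bound for the Ensemble on a General Region

Let $\mathcal B_g$ be the set of ensembles for which at least one list $Y_i$ is not complete for $g$.

**Proposition 3.5.** *For every density $f$, every piece $g$, and every $h\in L^2(\pi^N)$,*
$$\sum_{i=1}^N\mathbb E\,\omega_g(h_i)\le12AN^2\,\mathcal E(h)+45(d+3)\,\|1_{\mathcal B_g}h\|^2.\tag{10}$$

*Proof.* Every term is a bounded quadratic form on $L^2(\pi^N)$, so we may assume that $h$ is bounded. From (1) and $g\le f$,
$$\sum_i\mathbb E\,D_{Y_i}(h_i)\le8\sqrt2\,N(N-1)\,\mathcal E(h)\le12N^2\mathcal E(h).$$

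In any ensemble, at most $d+2$ indices satisfy $x_i\in\Xi(Y_i)$. Indeed, at most one walker has a value of $g$ strictly above all the others. For every other index $i$, the maximum of $g$ on $Y_i$ equals its maximum on the whole ensemble, so these indices share the same set $K$. Lemma 3.1, applied to the walkers in $K$, shows that at most $d+1$ of them are exceptional.

Apply Proposition 3.4 to each $h_i$, using its first assertion whenever $Y_i$ is complete. Since $g\le f$, the remaining terms add up to at most
$$45\int_{\mathcal B_g}h^2\sum_i\Big(1_{\{x_i\in\Xi(Y_i)\}}+\frac1N\Big)d\pi^N\le45(d+3)\|1_{\mathcal B_g}h\|^2.\qquad\square$$

The left side of (10) has $N$ terms, while the coefficient $45(d+3)$ does not depend on $N$. This already gives a guarantee for arbitrary targets. We use the principle that entropy dissipation forces local equilibrium at a random time [Balasubramanian et al. 2022; Liu et al. 2024].

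**Theorem 3.6.** *Let $f$ be any probability density, and suppose $\int p_0\log(p_0/f)\le H$. Stop Algorithm 2.1 at a uniformly random time in $\{0,\dots,L-1\}$. Let $q$ be the density of the first walker with respect to $\pi$. Then every piece $g$ of $f$ satisfies*
$$\omega_g(\sqrt q)\le\xi:=\frac{45(d+3)}N+\frac{12AN^2H}L.\tag{11}$$
*In particular, if $\pi$ is uniform on a region $S$, the output density $p=qf$ satisfies*
$$\min_{\beta\ge0}\int_{S'}|p-\beta|\le2\sqrt\xi\qquad\text{for every convex body }S'\subset S.$$

*Proof.* Let $F_n$ be the density of the ensemble at time $n$ with respect to $\pi^N$, and let $\Phi(t)=t\log t$. For $s,t\ge0$,
$$\frac{\Phi(s)+\Phi(t)}2-\Phi\Big(\frac{s+t}2\Big)\ge\frac{(\sqrt s-\sqrt t)^2}4.$$
Indeed, the inequality $\Phi(1+u)+\Phi(1-u)\ge u^2$ bounds the left side below by $(s-t)^2/(4(s+t))$.

Write $P=(I+P')/2$. Then $F_{n+1}(x)$ is the average of $(F_n(x)+F_n(x'))/2$ over $x'\sim P'(x,\cdot)$. Jensen's inequality and the last display give
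$$\int\Phi(F_{n+1})\,d\pi^N\le\int\Phi(F_n)\,d\pi^N-\mathcal E(\sqrt{F_n}).$$
These integrals are nonnegative and start at no more than $NH$. Hence $\sum_n\mathcal E(\sqrt{F_n})\le NH$.

Apply (10) to $h=\sqrt{F_n}$. This function is symmetric and has norm one, so
$$\frac1L\sum_{n<L}\mathbb E\,\omega_g\big(\sqrt{F_n(\cdot,Y_1)}\big)\le\xi.$$
The functional $q\mapsto\omega_g(\sqrt q)=\int gq-(\int g\sqrt q)^2/\int g$ is convex, because $(s,t)\mapsto\sqrt{st}$ is concave. Averaging over $n$ and $Y_1$ therefore proves (11).

Finally, let $\mu$ be the mean of $\sqrt q$ with weight $g$. Then $\mu^2\int g\le\int gq\le1$, and Cauchy–Schwarz gives $\int g|q-\mu^2|\le2\sqrt\xi$. Take $g=1_{S'}/|S|$. □

Suppose that $S$ has diameter at most $R$ and that $p_0$ is uniform on a ball of radius $r$ in $S$. Then $p_0\le e^Hf$ with
$$H=d\log(R/r).\tag{12}$$
Thus a number of tests polynomial in $d$, $1/\epsilon$ and $\log(R/r)$ brings the output density within $\epsilon$ of a constant, in $L^1$, on every convex subset. The constants may differ between poorly connected parts of $S$.

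### 3.3 The Bound on the Complexity for Connected Unions

Overlaps tie these constants together. The following is a standard decomposition argument; compare Madras and Randall [2002].

**Lemma 3.7.** *If $f$ is $(m,\eta)$-connected, then every $h\in L^2(\pi)$ satisfies*
$$\operatorname{Var}_\pi(h)\le\frac{5m^2}\eta\sum_{a=1}^m\omega_{g_a}(h).$$

*Proof.* Let $\mu_a$ be the mean of $h$ with weight $g_a$, and put $\omega_a=\omega_{g_a}(h)$. The triangle inequality gives
$$|\mu_b-\mu_{b'}|\Big(\int\min\{g_b,g_{b'}\}\Big)^{1/2}\le\sqrt{\omega_b}+\sqrt{\omega_{b'}}.$$
Sum along the chain from $a$ to $1$, which we may take without repeated indices. By Cauchy–Schwarz, $(\mu_a-\mu_1)^2\int g_a\le(4m/\eta)\sum_b\omega_b$. Therefore
$$\operatorname{Var}_\pi(h)\le\sum_a\int g_a(h-\mu_1)^2=\sum_a\Big(\omega_a+(\mu_a-\mu_1)^2\!\int g_a\Big)\le\Big(1+\frac{4m^2}\eta\Big)\sum_a\omega_a.\qquad\square$$

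To obtain a spectral gap we must remove the last term of (10). We first show that independent points from $\pi$ are often complete.

**Lemma 3.8.** *Let $g$ be a piece with $\int g\ge w$. A list of $k_0=\lceil16(d+1)/w\rceil$ independent points from $\pi$ is complete for $g$ with probability at least $1/4$.*

*Proof.* In an infinite sequence of independent points from $\pi$, retain each point $x$ with probability $g(x)/f(x)$. The retained points are independent with density $g/\int g$, and their values are independent of their positions in the sequence. Let $Y$ consist of the first $n_0=8(d+1)$ of them. By Markov's inequality, $Y$ occurs within the first $k_0$ positions with probability at least $1/2$. It suffices to show that $Y$ satisfies (5) with probability at least $1/2$.

Integrating $\sqrt{g(x)g(v)}\le g((x+v)/2)$ over $x$ gives $\sqrt{\sup g}\int\sqrt g\le2^d\int g$. Hence
$$\int_{\{g<e^{-M}\sup g\}}g\le2^de^{-M/2}\int g=(4N)^{-d}\int g.$$
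Since $n_0(4N)^{-d}\le1/4$, all points of $Y$ have $g\ge e^{-M}\sup g$ with probability at least $3/4$.

By Lemma 3.1 and exchangeability, a further retained point falls outside $Q(Y)$ with probability at most $(d+1)/(n_0+1)\le1/8$. So $\int_{Q(Y)}g\ge\frac12\int g$ with probability at least $3/4$.

Suppose that both events occur. Then $Y\subset K$, $Q=Q(Y)$ and $\sup g\le e^Mg^*$. If $K\not\subset\Lambda Q$, take $v\in K$ with $\|v\|_\infty=\Lambda$ in box coordinates. It satisfies $g(v)\ge e^{-2M}\sup g$. Consider the sets
$$T_{v,1-t}Q\subset tv+Q,\qquad t=3j/\Lambda,\quad j=0,\dots,66.$$
They are disjoint, and $t\le1/M$ for each of them. By (2), the integral of $g$ over each is at least $\frac14e^{-2}\cdot\frac12\int g>\frac1{60}\int g$. There are $67$ sets, which is a contradiction. Thus (5) holds. □

**Theorem 3.9.** *There are absolute constants $c,C>0$ with the following property. If $f$ is $(m,\eta)$-connected and*
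$$N\ge C\,\frac{d^2m^3}{\eta w}\log\frac{dm}\eta,\tag{13}$$
*then the spectral gap of Algorithm 2.1 is at least*
$$\gamma:=\frac{\eta}{120\,m^3AN^2}\ge\frac{c\,\eta}{m^3d^{10}N^2\log^5N}.\tag{14}$$

*Proof.* Let $h\in L^2(\pi^N)$ have mean zero, and put $V=\sum_i\mathbb E\operatorname{Var}_\pi(h_i)$. The Efron–Stein inequality [Efron and Stein 1981] bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. Thus $\|h\|^2\le V$. Lemma 3.7 and Proposition 3.5 give
$$V\le\frac{60m^3AN^2}\eta\,\mathcal E(h)+G\max_a\|1_{\mathcal B_{g_a}}h\|^2,\qquad G=\frac{225m^3(d+3)}\eta.\tag{15}$$

Fix $g=g_a$, and let $k=k_0\lceil4\log(16G)\rceil$. By (13), the walkers contain $n\ge16G$ disjoint blocks of size $k$. Let $I_b$ be the event that block $b$ is not complete for $g$. By Lemma 3.8,
$$\pi^N(I_b)\le(3/4)^{k/k_0}\le\frac1{16G}.$$
Let $\Pi_bh$ be the average of $h$ over the walkers in block $b$. It is independent of $I_b$ under $\pi^N$. Applying the Efron–Stein inequality within the block, we obtain
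$$\|1_{I_b}h\|^2\le2\|1_{I_b}\Pi_bh\|^2+2\|h-\Pi_bh\|^2\le\frac{\|h\|^2}{8G}+2\sum_{i\in b}\mathbb E\operatorname{Var}_\pi(h_i).$$

If $Y_i$ is not complete, then no block that omits $i$ is complete. Hence $(n-1)1_{\mathcal B_g}\le\sum_b1_{I_b}$. Since $n-1\ge n/2$,
$$\|1_{\mathcal B_g}h\|^2\le\frac{\|h\|^2}{4G}+\frac{4V}n\le\frac V{2G}.$$
The last term of (15) is therefore at most $V/2$, and $\|h\|^2\le V\le\mathcal E(h)/\gamma$. □

The same gap bound holds if the chosen walker is redrawn exactly from its conditional distribution on the chosen line, as in Gilks et al. [1994]. That update is the orthogonal projection onto functions of the line and the other walkers. The lazy stretch move fixes these functions and is positive semidefinite, so its Dirichlet form is the smaller of the two.

**Corollary 3.10.** *Let $f$ be $(m,\eta)$-connected, let $p_0\le e^Hf$, and let $0<\epsilon<1$. For the chosen $N$, define $\gamma$ by (14).*

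*(a) If $N$ satisfies (13), then after*
$$N_\epsilon=\big\lceil\gamma^{-1}\big(NH+\log(1/\epsilon)\big)\big\rceil$$
*iterations, the ensemble is within $\epsilon$ in total variation of $N$ independent points from $\pi$.*

*(b) Whatever the value of $w$, take $N=\lceil450m^3(d+3)/(\eta\epsilon^2)\rceil$ and a positive integer $L\ge H/(\gamma\epsilon^2)$. At a uniformly random time in $\{0,\dots,L-1\}$, the first walker is within $\epsilon$ of $\pi$ in total variation.*

*In particular, let $S$ be a union of $m$ convex bodies, connected as in Definition 2.2. Suppose that $S$ has diameter at most $R$ and that a ball of radius $r$ in $S$ is known. Then $S$ can be sampled to accuracy $\epsilon$ with a number of membership tests polynomial in $d$, $m$, $1/\eta$, $1/w$, $\log(R/r)$ and $\log(1/\epsilon)$. The dependence on $w$ can be removed at the price of a polynomial dependence on $1/\epsilon$.*

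*Proof.* For (a), positivity of $P$ and Theorem 3.9 give $\|F_n-1\|\le(1-\gamma)^n\|F_0\|\le e^{NH-\gamma n}$. This bounds the total variation distance.

For (b), the squared total variation distance is at most $1-(\int\sqrt q\,d\pi)^2=\operatorname{Var}_\pi(\sqrt q)$. By Lemma 3.7 and Theorem 3.6, this is at most $5m^3\xi/\eta\le\epsilon^2$.

The statement for unions follows from (12), since an iteration uses at most one test. □

## 4. TWO EXAMPLES

Consider first the staircase
$$S=\bigcup_{a=1}^mS_a,\qquad S_a=(0,2^a)\times(0,2^{-a}).$$
Each rectangle has area one, and consecutive rectangles share area $1/2$. Thus $\eta=1/2$ and $w=2/(m+1)$. Corollary 3.10 samples $S$ with a number of tests polynomial in $m$ and $\log(1/\epsilon)$.

No affine map rounds this region. After rescaling, we may assume that its linear part $J$ preserves area, so $|Je_1|\,|Je_2|\ge1$. The image of $S_m$ has a side of length $2^m|Je_1|$, and the image of $S_1$ has a side of length $|Je_2|/2$. The diameter is therefore at least $2^{(m-1)/2}$, while no piece contains a disc of radius one.

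The staircase also shows that an ensemble whose size depends only on the dimension is not enough.

**Proposition 4.1.** *On the staircase, if $N\le m$, the spectral gap of Algorithm 2.1 is at most $2^{4-\lfloor m/N\rfloor}$.*

*Proof.* Put $k=\lfloor m/N\rfloor$ and $U_a=(2^{a-1},2^a)\times(2^{-a-1},2^{-a})$. Let $\mathcal U$ be the set of ensembles with walker $i$ in $U_{ik}$ for every $i$. Then $0<\pi^N(\mathcal U)\le1/2$. Every point of $S$ has positive coordinates whose product is less than one.

Let a walker $(u,v)\in U_a$ move relative to a walker $(u',v')\in U_b$ with $b\ge a+k$. The opposite case follows by exchanging coordinates. We have $u'\ge2^{k-1}u$ and $u'v\ge2^{k-2}$. The proposal is $z(u,v)+(1-z)(u',v')$.

If $z<1$, the product of its coordinates is at least $(1-z)2^{k-3}$. If $z>1$, its first coordinate is at most $2u-(z-1)u'$. Acceptance therefore requires $-2^{3-k}<z-1<2^{2-k}$. The density of $z$ is at most one and the chain is lazy, so it leaves $\mathcal U$ with probability at most $2^{3-k}$ per iteration. The test function $1_{\mathcal U}$ gives the bound. □

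The second example shows that the dependence on the overlap belongs to the problem itself.

**Proposition 4.2.** *For each integer $k\ge2$, there is a family of unions of two rectangles, with $\eta=1/k$, $w\ge1/2$ and $R/r=O(k)$, on which every algorithm with total variation error at most $1/6$ needs at least $k/6-1$ membership tests in the worst case.*

*Proof.* Let $S_1=(0,1)\times(0,1/k)$ be known, and let $S_2=((j-1)/k,j/k)\times(0,1)$ with $j$ uniform on $\{1,\dots,k\}$. Suppose that the algorithm makes at most $t$ tests. Fix its random choices and run it on $S_1$ alone. Its tests and its output meet at most $t+1$ of the $k$ disjoint candidates for $S_2\setminus S_1$. For every other $j$, the run on $S_1\cup S_2$ is identical. The output therefore lies in $S_2\setminus S_1$ with probability at most $(t+1)/k$. This set has uniform measure $(k-1)/(2k-1)\ge1/3$, so $(t+1)/k\ge1/6$. □

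## 5. CONCLUSION

When a sufficiently large ensemble supplies the directions, the shapes of the bodies in an overlapping union drop out of the spectral gap bound. The ratio $R/r$ enters only through the start, and only logarithmically. No rounding, decomposition or warm start is required.

The exponents are large, and we have not tried to optimize them. The gap bound is polynomial only when the overlaps are at least inverse polynomial. This excludes, in high dimension, the two test regions of Kiatsupaibul et al. [2011], whose overlaps are exponentially small. For those regions, Theorem 3.6 gives near-uniformity within each body but does not determine the weights of the bodies. The smallest ensemble that guarantees a polynomial gap remains open between Proposition 4.1 and condition (13).
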